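\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\ceil}[1]{\lceil#1\rceil}
\newcommand{\dom}{\mathsf{dom}\,}
\newcommand{\conv}{\mathsf{conv}\,}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

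\title{The Optimal Linear Minimization Oracle Complexity of\\ Convex H\"older Smooth Minimization in General Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study active-hull methods for minimizing $f(Ay)+g(y)$, where $f$ is convex and $(M,\nu)$-H\"older smooth, $g$ is accessed through a linear minimization oracle (LMO), and the feasible region has diameter $D$. Zhao proved that in the Euclidean norm the optimal error after $K$ LMO calls has order $M(D/\sqrt K)^{1+\nu}$. We determine the optimal rate exponent for every family of norms that is closed under $\ell_r$-powers. It equals $\max\{\nu,(1+\nu)\beta\}$, where $\beta$ is the exponent in the martingale law of large numbers for the family. This follows from a sharper result on each individual convex function: in the separable high-dimensional regime, the optimal error is within absolute constants of a martingale Jensen gap. The lower bound covers randomized and parallel methods. It is out of reach of sparsity arguments: in some geometries, sparse solutions are as accurate as in Euclidean space, yet no method beats the Frank--Wolfe rate $K^{-\nu}$. The H\"older upper bounds are attained by first-order methods, and also by a parameter-free method with no logarithmic loss.
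\end{abstract}

\section{Introduction}\label{sec:intro}

Let $E$ denote $\R^m$ with an \emph{arbitrary} norm $\norm{\cdot}$, and let $E^*$ be its dual, with norm $\norm{\cdot}_*$. We study
\begin{equation}
p^*:={\min}_{y\in\R^n}\;\{p(y):=f(Ay)+g(y)\}, \tag{P}\label{eq:P}
\end{equation}
with $A:\R^n\to E$ linear, $f:E\to\R$ convex, and $g$ proper, closed and convex. For $\nu\in[0,1]$, the function $f$ is \emph{$(M,\nu)$-H\"older smooth} if
\begin{equation}
f(x)-f(z)-\ip{s}{x-z}\le \frac{M}{1+\nu}\norm{x-z}^{1+\nu},\qquad \forall\,x,z\in E,\ \forall\, s\in\partial f(z). \label{eq:holder}
\end{equation}
We keep the two standing assumptions of Zhao~\cite{Zhao_a}.
\begin{enumerate}[label=(A\arabic*)]
\item Each function $\ip{\lambda}{\cdot}+g$ has a minimizer, and a \emph{linear minimization oracle} (LMO) returns one.
\item The set $A(\dom g)$ has diameter at most $D\in(0,\infty)$ in $E$.
\end{enumerate}
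An \emph{active-hull} (AH) method~\cite{Lan,Zhao_a} receives $y_0\in\dom g$, sees $g$ only through the LMO, and returns a convex combination of $y_0$ and the LMO answers. It may be randomized, and its access to $f$ is unrestricted. Let $\calR_K(E)$ be the minimax expected error of AH methods with at most $K$ LMO calls when $M=D=1$. For other values of $M$ and $D$, the minimax error is $MD^{1+\nu}\calR_K(E)$.

The Frank--Wolfe (FW) method gives $\calR_K(E)=O(K^{-\nu})$ in every norm~\cite{Nest}. In the Euclidean norm, faster methods were found for $\nu=0$ in~\cite{Lan,Theku,Asgari} and for $\nu\in(0,1)$ in~\cite{Ouyang}. Zhao~\cite{Zhao_a} settled this case by proving that
\begin{equation}
{\sup}_m\;\calR_K(\ell_2^m)=\Theta\big(K^{-(1+\nu)/2}\big)\qquad\text{for all }\nu\in[0,1]. \label{eq:zhao}
\end{equation}
The parameter-free methods of~\cite{Zhao_a} lose a logarithmic factor. A sequel~\cite{Zhao_b} attains~\eqref{eq:zhao} together with the optimal number of calls to the first-order oracle (FO) of $f$. Other recent work treats fixed dimension~\cite{Halbey} and strongly convex sets~\cite{Grimmer,Pokutta}, again in the Euclidean norm.

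For a general norm, the available upper and lower bounds measure different things. Upper bounds come from online learning in the dual space~\cite{Cox,Abernethy}, whose performance is governed by \emph{martingales} in $E$~\cite{SST}. The lower bounds of~\cite{Lan,Jaggi,Zhao_a} show that no sparse convex combination is accurate. By Maurey's sampling argument~\cite{Maurey}, such bounds are limited by the behavior of \emph{independent} sums in $E$. The same gap appears in the FO complexity of Lipschitz minimization, which is dual to the case $\nu=0$. There, Bullins et al.~\cite{Bullins} give an upper bound through the sequential fat-shattering dimension, while the known general lower bound uses the ordinary one. We are led to ask:
\begin{center}\em
Which property of the norm determines the optimal LMO complexity?
\end{center}

To answer this, we need a high-dimensional regime, as in~\eqref{eq:zhao}. For $r\in[1,\infty]$, let $\ell_r^N(E)$ be $E^N$ with the norm $(\frac1N\sum_i\norm{z_i}^r)^{1/r}$, read as $\max_i\norm{z_i}$ if $r=\infty$. Call a family $\calE$ of nonzero finite-dimensional normed spaces \emph{stable} if, for some $r$, it contains an isometric copy of $\ell_r^N(E)$ for all $E\in\calE$ and $N\ge1$. The Euclidean spaces form a stable family, and every normed space generates one for each $r$.

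Let $\sigma_1,\sigma_2,\ldots$ be independent uniform signs. A \emph{tree} is a finite sequence of vectors $d_t=d_t(\sigma_1,\ldots,\sigma_{t-1})\in E$. It is a \emph{unit tree} if $\norm{d_t}\le1$ always. Define
\begin{equation}
\tau_K(E):=\max_{\text{unit trees}}\;\bbE\,\Big\Vert\frac1K\sum_{t=1}^K\sigma_td_t\Big\Vert. \label{eq:tau}
\end{equation}
This is the sequential Rademacher complexity~\cite{RST} of the dual unit ball. We write $\tau_K(\calE)$ and $\calR_K(\calE)$ for the suprema over $E\in\calE$. Our main result (Theorem~\ref{thm:main}) is that
\begin{equation}
\calR_K(\calE)=O\big(\min\{\tau_K(\calE)^{1+\nu},\,K^{-\nu}\}\big), \label{eq:main_intro}
\end{equation}
and that every stable family falls into one of two cases. Either $\tau_K(\calE)^{1+\nu}$ is the exact order for all $K$, or the FW rate cannot be improved by more than a logarithmic factor. The Euclidean family has $\tau_K=\Theta(K^{-1/2})$, which gives~\eqref{eq:zhao}. We also prove the following.
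\begin{itemize}
\item For \emph{each} convex function $f$, one quantity $J_K(f,D)$ gives the optimal error for its separable extensions, up to absolute constants (Corollary~\ref{cor:each_f}). The lower bound allows any fixed number of parallel LMO calls in each of $K$ rounds.
\item Sparsity does not determine the complexity. In one stable family, $K$-sparse solutions always have error $O(K^{-(1+\nu)/2})$, but $\calR_K=\Theta(K^{-\nu})$ (Corollary~\ref{cor:james}).
\item The bound~\eqref{eq:main_intro} is attained by first-order methods. It is also attained by a method that knows none of $M$, $\nu$ and $D$ (Section~\ref{sec:variants}).
\end{itemize}

These results concern the number of LMO calls. In a general norm our methods use functions defined by dynamic programming, which may be expensive to evaluate, and we do not claim an optimal FO count. Our lower bound uses a dimension at least exponential in $K$.

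\section{A Lower Bound}\label{sec:lower}

\subsection{The Martingale Jensen Gap}

For a convex function $F:E\to\R$ and $h\ge0$, put
\[
T_hF(x):={\max}_{\norm{d}\le h}\;\tfrac12\big(F(x+d)+F(x-d)\big).
\]
The function $T_hF$ is convex, is at least $F$, and is nondecreasing in $h$. The operator $T_h$ is monotone and sublinear, commutes with adding constants, and preserves Lipschitz bounds. By induction,
\begin{equation}
T_{h_1}\cdots T_{h_l}F(x)=\max_{\text{unit trees}}\bbE\,F\Big(x+\sum_{t=1}^lh_t\sigma_td_t\Big). \label{eq:tree}
\end{equation}
Convexity, and the inequality $F(x-d)\ge F(x)-\ip{\lambda}{d}$ for $\lambda\in\partial F(x)$, give respectively
\begin{align}
T_{\theta h}F-F&\le\theta\,(T_hF-F), &&\forall\,\theta\in[0,1], \label{eq:scale}\\
F(x+d)-F(x)-\ip{\lambda}{d}&\le2\,(T_hF-F)(x), &&\forall\,\norm{d}\le h,\ \forall\,\lambda\in\partial F(x). \label{eq:bregman}
\end{align}
We define the \emph{martingale Jensen gap} of $f$ as
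\begin{equation}
J_K(f,D):=\sup_{x\in E}\,\big(T_{D/K}^Kf-f\big)(x)=\sup_{x\in E}\ \max_{\text{unit trees}}\ \bbE f\Big(x+\frac DK\sum_{t=1}^K\sigma_td_t\Big)-f(x). \label{eq:J}
\end{equation}
For example, $J_K(\norm{\cdot},D)=D\tau_K(E)$ by the triangle inequality. The next lemma converts a bound on $J_K$ into a smoothing of $f$.

\begin{lemma}\label{lem:smooth}
Suppose that $J:=J_K(f,D)<\infty$, and let $U:=\frac1K\sum_{j=0}^{K-1}T_{D/K}^jf$. Then
\begin{equation}
f\le U\le f+J\qquad\text{and}\qquad T_hU\le U+\ceil{hK/D}^2J/K,\quad\forall\,h\ge0. \label{eq:U}
\end{equation}
Consequently, for all $h_1,\ldots,h_l\ge0$,
\begin{equation}
T_{h_1}\cdots T_{h_l}f\le f+J\Big(1+\frac1K\sum_{t=1}^l\ceil{h_tK/D}^2\Big). \label{eq:compare}
\end{equation}
\end{lemma}

\begin{proof}
The functions $T_{D/K}^jf$ increase with $j$, so $f\le U\le f+J$. By sublinearity,
\[
T_{D/K}U\le U+(T_{D/K}^Kf-f)/K\le U+J/K.
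\]
For an integer $k\ge1$, the second difference of $U$ at $x$ with step $kd$ is the sum, over $|i|<k$, of $k-|i|$ times its second difference at $x+id$ with step $d$. These weights add up to $k^2$, and $k=\ceil{hK/D}$ gives~\eqref{eq:U}. For~\eqref{eq:compare}, bound $f$ by $U$ and apply~\eqref{eq:U} once for each operator.
\end{proof}

Convexity and~\eqref{eq:compare} yield
\begin{equation}
J_K(f,D/2)\le J_K(f,D)/2\qquad\text{and}\qquad J_K(f,kD)\le(1+k^2)J_K(f,D),\quad k=1,2,\ldots \label{eq:J_scale}
\end{equation}
The sequence $K\tau_K(E)$ is nondecreasing and subadditive. It is also at least $\bbE|\sum_{t\le K}\sigma_t|\ge\sqrt{K/3}$, by Khintchine's inequality. Hence
\begin{equation}
\tau_1=1,\qquad\tau_{2K}\le\tau_K\le2\tau_{2K},\qquad\tau_K\ge(3K)^{-1/2}. \label{eq:tau_facts}
\end{equation}

\subsection{A Lower Bound for Every Convex Function}

Write $f_N(z):=\frac1N\sum_{i=1}^Nf(z_i)$ for $z\in E^N$. In the hard instances below, $A$ is the identity and $g$ is the indicator of a set $\calY$.

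\begin{theorem}\label{thm:lower}
Let $f:E\to\R$ be convex, $K,Q\ge1$, $\eta>0$ and $\varepsilon<J_K(f,D/8)$. For all large $N$ there is a random compact convex set $\calY$ of diameter at most $D$ in $\ell_\infty^N(E)$, with a starting point and an exact LMO, that has the following property. If an AH method makes $K$ rounds of at most $Q$ simultaneous LMO calls, then with probability at least $1-\eta$ its output $\bar y$ satisfies
\[
f_N(\bar y)-{\min}_{\calY}\,f_N>\varepsilon.
\]
\end{theorem}

The proof reveals one piece of $\calY$ in each round, as in Nemirovski's parallel lower bound~\cite{Nemi}. Passing from $E$ to its powers makes fresh martingale differences almost invisible to earlier queries; a related device compares the dentability index of $E$ with the Szlenk index of $L_2(E)$~\cite{Lancien}. We add two ingredients. A random time shift makes all convex combinations of the increments equally bad. Hamming neighborhoods of decreasing radii protect the later pieces from queries concentrated on a few coordinates.

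\begin{proof}
\emph{Step 1: shifted increments.} After a translation, \eqref{eq:J} provides a unit tree such that
\[
\bbE f(S)>f(0)+\varepsilon,\qquad\text{where }\ S:=\frac{D}{8K}\sum_{s=1}^K\sigma_sd_s.
\]
Let $u$ be uniform on $\{1-K,\ldots,K\}$ and independent of $\sigma$. For $0\le t\le K$, put $\xi_t:=\frac D4\sigma_{t+u}d_{t+u}$ if $1\le t+u\le K$, and $\xi_t:=0$ otherwise. Put $\xi_{K+1}:=0$. For $t\le K$, the index $t+u$ takes each value in $\{1,\ldots,K\}$ with probability $1/(2K)$. Thus $\bbE[\xi_t\mid\sigma]=S$.

Choose $\Lambda=\Lambda(\sigma)\in\partial f(S)$, and let $\ell(x):=f(S)+\ip{\Lambda}{x-S}$. Then
\begin{equation}
\ell\le f\qquad\text{and}\qquad\bbE\,\ell(\xi_t)=\bbE f(S)>f(0)+\varepsilon,\quad 0\le t\le K. \label{eq:ell}
\end{equation}
Take $N$ independent copies of these objects, marked by a superscript $i$. Let $\calF_t$ be generated by the randomness of the method and, for each $i$, by $u^i$ and the signs $\sigma^i_s$ with $s\le t+u^i$. The vectors $\xi^i_0,\ldots,\xi^i_t$ are $\calF_t$-measurable. Given $\calF_t$, the copies remain independent, and $\xi^i_j$ has mean zero for $j>t$.

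\emph{Step 2: the instance.} Put $R:=D/2$, so that $\norm{\xi_t^i}\le R/2$. Let $n_t:=5^{K-t}\ceil{N^{3/4}}$ for $0\le t\le K$, and $n_{K+1}:=0$. Take $N$ large enough that $n_0\le N$. Define the compact sets
\[
X_t:=\big\{z\in E^N:\ \norm{z_i}\le R\text{ for all }i,\ \text{ and }z_i\ne\xi^i_t\text{ for at most }n_t\text{ indices }i\big\}.
\]
Let $\calY:=\conv(X_0\cup\cdots\cup X_{K+1})$ and $y_0:=(\xi_0^i)_{i\le N}$. The diameter of $\calY$ is at most $D$, and $X_{K+1}=\{0\}$.

For a query $\lambda$, write $\mu_t(\lambda):=\min_{z\in X_t}\sum_i\ip{\lambda_i}{z_i}$. The LMO selects the smallest $t$ that minimizes $\mu_t(\lambda)$, and returns the lexicographically first minimizer in $X_t$.

\emph{Step 3: later pieces stay hidden.} Let $1\le t<j\le K+1$, and let $\lambda$ be $\calF_{t-1}$-measurable. We claim that
\begin{equation}
\Pr\big(\mu_j(\lambda)<\mu_t(\lambda)\big)\le\exp(-\sqrt N/8). \label{eq:hidden}
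\end{equation}
Condition on $\calF_{t-1}$. Let $I$ index the $n_t$ largest numbers $\norm{\lambda_i}_*$, and let $a$ be the smallest of these numbers. Put $B:=R\sum_{i\in I}\norm{\lambda_i}_*$ and $W_k:=\sum_{i\notin I}\ip{\lambda_i}{\xi^i_k}$. Optimizing the coordinates in $I$ shows that
\[
\mu_t(\lambda)\le-B+W_t.
\]
Now let $z\in X_j$. Each $i\in I$ contributes at least $-R\norm{\lambda_i}_*$. At least $n_t-n_j$ of these indices have $z_i=\xi_j^i$, and each of them contributes at least $Ra/2$ more. Outside $I$, at most $n_j$ terms differ from those of $W_j$, each by at most $3Ra/2$. Since $n_t-4n_j\ge N^{3/4}$,
\[
\mu_j(\lambda)\ge-B+W_j+Ra(n_t-4n_j)/2\ge-B+W_j+RaN^{3/4}/2.
\]
So $\mu_j(\lambda)<\mu_t(\lambda)$ forces $W_t-W_j>RaN^{3/4}/2$. This is impossible if $a=0$. Otherwise, $W_t-W_j$ is a sum of at most $N$ independent mean-zero terms of absolute value at most $Ra$, and Hoeffding's inequality gives~\eqref{eq:hidden}.

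Consider an auxiliary run in which the queries of round $t$ are answered by the same rule, using only $X_0,\ldots,X_t$. In this run the queries of round $t$ are $\calF_{t-1}$-measurable. With probability at least $1-QK^2\exp(-\sqrt N/8)$, for every $t$ each of them satisfies $\mu_t(\lambda)\le\mu_j(\lambda)$ for all $j>t$. On this event, induction on $t$ shows that the auxiliary and true runs coincide. Hence $\bar y\in\conv(X_0\cup\cdots\cup X_K)$.

\emph{Step 4: the error.} The affine function $\ell_N(z):=\frac1N\sum_i\ell^i(z_i)$ is at most $f_N$. For $z\in X_t$ and $t\le K$,
\[
\ell_N(z)\ge\frac1N\sum_{i=1}^N\ell^i(\xi_t^i)-\frac{2Rn_0}{N}\max_\sigma\norm{\Lambda(\sigma)}_*.
\]
The last term tends to zero as $N\to\infty$. By~\eqref{eq:ell} and the law of large numbers, with probability tending to one we have $\ell_N>f(0)+\varepsilon$ on $\conv(X_0\cup\cdots\cup X_K)$. Since $0\in\calY$ and $f_N(0)=f(0)$, the theorem follows.
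\end{proof}

\subsection{Hard H\"older Smooth Functions}

A power of a general norm need not be H\"older smooth, so hard objectives have to be constructed. For $\nu\in(0,1)$, define
\begin{equation}
\Gamma(E):=\sum_{j\ge0}2^j\,\tau_{2^j}(E)^{1+1/\nu}. \label{eq:Gamma}
\end{equation}
This is finite, because $1+1/\nu>2$ and comparison with a Euclidean norm gives $\tau_K(E)=O(K^{-1/2})$ for each fixed $E$. The following lemma is a quantitative variant of Pisier's renorming argument~\cite{Pisier}.

\begin{lemma}\label{lem:renorm}
Let $\nu\in(0,1)$ and $\Gamma:=\Gamma(E)$. There is a convex function $\phi$ on $E$ such that $\norm{x}\le\phi(x)\le\norm{x}+1$ for all $x$, and $T_h\phi\le\phi+2\Gamma^\nu h^{1+\nu}$ for all $h\ge0$.
\end{lemma}

\begin{proof}
We first show that every tree $(v_t)$, with no bound on its norms, satisfies
\begin{equation}
\bbE\,\Big\Vert\sum_t\sigma_tv_t\Big\Vert\le1+2\Gamma^\nu\,\bbE\sum_t\norm{v_t}^{1+\nu}. \label{eq:type}
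\end{equation}
Put $a_j:=\tau_{2^j}(E)$ and $h_j:=a_j^{1/\nu}/\Gamma$. The sequence $h_j$ is nonincreasing and tends to zero. Let $v_t^{(j)}:=v_t$ if $h_{j+1}<\norm{v_t}\le h_j$, and $v_t^{(j)}:=0$ otherwise. For each $j$, this is again a tree.

Apply Lemma~\ref{lem:smooth} to the norm, with $K=2^j$ and $D=2^jh_j$. It gives $U_j\ge\norm{\cdot}$ with $U_j(0)\le2^jh_ja_j$. By~\eqref{eq:U} and~\eqref{eq:scale}, $T_hU_j\le U_j+a_jh$ for $h\le h_j$. Taking expectations one step at a time,
\[
\bbE\,\Big\Vert\sum_t\sigma_tv_t^{(j)}\Big\Vert\le2^jh_ja_j+a_j\,\bbE\sum_t\norm{v_t^{(j)}}\le2^jh_ja_j+2\Gamma^\nu\,\bbE\sum_t\norm{v_t^{(j)}}^{1+\nu}.
\]
The last step uses $a_j\le2a_{j+1}=2(\Gamma h_{j+1})^\nu$. The remaining nonzero increments have $\norm{v_t}>h_0=1/\Gamma$, so they satisfy $\norm{v_t}\le\Gamma^\nu\norm{v_t}^{1+\nu}$. Since $\sum_j2^jh_ja_j=1$, the triangle inequality proves~\eqref{eq:type}.

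Now define
\[
\phi(x):=\sup_{\text{trees}}\ \bbE\Big[\Big\Vert x+\sum_t\sigma_tv_t\Big\Vert-2\Gamma^\nu\sum_t\norm{v_t}^{1+\nu}\Big].
\]
This function is convex. The zero tree and~\eqref{eq:type} give $\norm{x}\le\phi(x)\le\norm{x}+1$. Given trees for $x+d$ and $x-d$, pad them with zeros to a common length and attach them to a first step $v_1=d$. This shows that $\frac12(\phi(x+d)+\phi(x-d))-2\Gamma^\nu\norm{d}^{1+\nu}\le\phi(x)$.
\end{proof}

\begin{prop}\label{prop:hard}
Let $\zeta_K(E)$ be the supremum of $J_K(f,1)$ over the convex $(1,\nu)$-H\"older smooth functions on $E$, and write $\tau_K:=\tau_K(E)$. Then
\begin{enumerate}[label=(\alph*)]
\item $\zeta_K(E)\ge\tau_K^{1+\nu}/(32\,\Gamma(E)^\nu)$ for $\nu\in(0,1)$;
\item $\zeta_K(E)\ge\tau_K^{1+\nu}K^{-\nu}/16$ for $\nu\in[0,1]$;
\item $\zeta_K(E)\ge(3K)^{-(1+\nu)/2}/4$ for $\nu\in[0,1]$.
\end{enumerate}
\end{prop}

\begin{proof}
In each case the left side of~\eqref{eq:holder} will be at most $\frac12\norm{x-z}^{1+\nu}$, and we use the base point $0$ in~\eqref{eq:J}. Let $S=\frac1K\sum_t\sigma_td_t$ attain~\eqref{eq:tau}.

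(a) Put $\delta:=\tau_K/2$ and $f(x):=\delta^{1+\nu}\phi(x/\delta)/(8\Gamma^\nu)$, with $\phi$ from Lemma~\ref{lem:renorm}. Smoothness follows from~\eqref{eq:bregman}. The bound follows from $\bbE\phi(S/\delta)-\phi(0)\ge1$.

(b) For each sign sequence $\sigma$, choose $u_\sigma$ with $\norm{u_\sigma}_*\le1$ and $\ip{u_\sigma}{S(\sigma)}=\norm{S(\sigma)}$. Put $h:=\tau_K/(2K)$ and $\psi(x):=h\ln\sum_\sigma\exp(\ip{u_\sigma}{x}/h)$. The function $\psi$ is $1$-Lipschitz, and its second derivative along a unit vector is at most $1/h$. Its linearization error at distance $t$ is therefore at most $\min\{2t,t^2/(2h)\}\le2h^{-\nu}t^{1+\nu}$. Moreover, $\bbE\psi(S)-\psi(0)\ge\tau_K-hK\ln2\ge\tau_K/2$. Take $f:=h^\nu\psi/4$.

(c) Choose unit vectors $e\in E$ and $e^*\in E^*$ with $\ip{e^*}{e}=1$. The scalar function $|\cdot|^{1+\nu}$ has linearization error at most $2^{1-\nu}t^{1+\nu}$ at distance $t$. Take $f:=\frac14|\ip{e^*}{\cdot}|^{1+\nu}$ and the constant tree $d_t=e$, and apply the inequalities of Jensen and Khintchine.
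\end{proof}

\section{A Smoothed Frank--Wolfe Method and Its Rate Analysis}\label{sec:upper}

\subsection{The Method}

Given a budget $K$, define the convex functions
\begin{equation}
F_K:=f,\qquad F_k:=T_{4D/k}F_{k+1}\quad(1\le k<K),\qquad F_0:=T_{6D}F_1. \label{eq:F}
\end{equation}
Algorithm~\ref{algo:FW} takes ordinary FW steps, using a subgradient of $F_{k+1}$ at iteration $k$. It does not use $M$ or $\nu$. Smoothing the objective of the FW method is an established idea~\cite{Lan}. Our choice of smoothing is modeled on the backward recursions of online learning~\cite{RSS}.

\begin{algorithm}[ht]
\caption{Frank--Wolfe with Martingale Smoothing}\label{algo:FW}
\begin{algorithmic}
\State {\bf Input}: $\bar y_0=y_0\in\dom g$, budget $K$, diameter bound $D$
\For{$k=0,\ldots,K-1$}
\State Set $x_k:=A\bar y_k$ and $\gamma_k:=2/(k+2)$, and choose $\lambda_k\in\partial F_{k+1}(x_k)$
\State $y_{k+1}\in\argmin_y\ \ip{\lambda_k}{Ay}+g(y)$
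\State $\bar y_{k+1}:=(1-\gamma_k)\bar y_k+\gamma_ky_{k+1}$
\EndFor
\State {\bf Output}: $\bar y_K$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Rate Analysis}

\begin{theorem}\label{thm:upper}
Let $f$ be any convex function on $E$, and put $\bar F:=\frac{2}{K(K+1)}\big(F_0+\sum_{k=2}^KkF_k\big)$. The output of Algorithm~\ref{algo:FW} satisfies
\begin{equation}
p(\bar y_K)\le\bar F(Ay)+g(y),\qquad\forall\,y\in\dom g. \label{eq:oracle}
\end{equation}
In particular, $p(\bar y_K)-p^*\le51\,J_K(f,D)$.
\end{theorem}

\begin{proof}
Fix $y\in\dom g$. Write $x:=Ay$, $v_k:=Ay_{k+1}-x_k$ and $V_k:=F_k(x_k)+g(\bar y_k)$, where $x_K:=A\bar y_K$. The optimality of $y_{k+1}$ and the subgradient inequality give
\[
F_{k+1}(x_k)+\ip{\lambda_k}{v_k}+g(y_{k+1})\le F_{k+1}(x)+g(y).
\]
Let $b_k:=F_{k+1}(x_k+\gamma_kv_k)-F_{k+1}(x_k)-\gamma_k\ip{\lambda_k}{v_k}$. By the convexity of $g$,
\begin{equation}
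F_{k+1}(x_{k+1})+g(\bar y_{k+1})\le(1-\gamma_k)\big(F_{k+1}(x_k)+g(\bar y_k)\big)+\gamma_k\big(F_{k+1}(x)+g(y)\big)+b_k. \label{eq:step}
\end{equation}
Let $k\ge1$. Since $\norm{v_k}\le D$, we may use~\eqref{eq:bregman}, and then~\eqref{eq:scale} with $\theta=k\gamma_k/4$. This gives $b_k\le(1-\gamma_k)(F_k-F_{k+1})(x_k)$, and hence
\begin{equation}
V_{k+1}\le(1-\gamma_k)V_k+\gamma_k\big(F_{k+1}(x)+g(y)\big). \label{eq:recursion}
\end{equation}

For $k=0$, we have $b_0\le F_1(x_1)+F_1(2x_0-x_1)-2F_1(x_0)$. Subtracting a linearization of $F_1$ at $x$ leaves this second difference unchanged and makes the function nonnegative. Since $\norm{x_1-x}\le D$ and $\norm{2x_0-x_1-x}\le2D$, \eqref{eq:bregman} and~\eqref{eq:scale} give $b_0\le(\frac26+\frac46)(F_0-F_1)(x)$. Thus $V_1\le F_0(x)+g(y)$. Multiply~\eqref{eq:recursion} by $(k+1)(k+2)$ and sum. As $V_K=p(\bar y_K)$, we obtain~\eqref{eq:oracle}.

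In $\bar F$, the terms containing the step $4D/j$ have total weight $j(j+1)/(K(K+1))$. The term containing the step $6D$ has weight $2/(K(K+1))$. By~\eqref{eq:compare} and $\ceil{4K/j}\le5K/j$,
\begin{equation}
\bar F-f\le J_K(f,D)\Big(1+\frac{72+25\sum_{j=1}^{K-1}(1+1/j)}{K+1}\Big)\le51\,J_K(f,D). \label{eq:Fbar}
\end{equation}
Minimizing over $y$ in~\eqref{eq:oracle} finishes the proof.
\end{proof}

The upper and lower bounds now match for each individual function.

\begin{corollary}\label{cor:each_f}
Let $f$ be any convex function on $E$. Consider the minimax expected error of AH methods with $K$ LMO calls, for the objective $f_N$ and diameter at most $D$ in $\ell_\infty^N(E)$. Its supremum over $N$ lies between $J_K(f,D)/65$ and $51\,J_K(f,D)$.
\end{corollary}

\begin{proof}
In $\ell_\infty^N(E)$ we have $T_h(f_N)=(T_hf)_N$, so $J_K(f_N,D)=J_K(f,D)$. Apply Theorem~\ref{thm:upper} for the upper bound. For the lower bound, apply Theorem~\ref{thm:lower} and~\eqref{eq:J_scale} with $k=8$.
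\end{proof}

\begin{corollary}\label{cor:holder}
If $f$ is $(M,\nu)$-H\"older smooth on $E$, then
\begin{equation}
J_K(f,D)\le MD^{1+\nu}\min\big\{8\,\tau_K(E)^{1+\nu},\ K^{-\nu}\big\}. \label{eq:J_holder}
\end{equation}
If $E$ is Euclidean, and~\eqref{eq:holder} is assumed only at $z=Ay^*$ for one optimal solution $y^*$, then Algorithm~\ref{algo:FW} satisfies
\begin{equation}
p(\bar y_K)-p^*\le\frac{M}{1+\nu}\Big(\frac{6D}{\sqrt K}\Big)^{1+\nu}. \label{eq:euclid}
\end{equation}
\end{corollary}

\begin{proof}
Iterating $T_hf\le f+Mh^{1+\nu}$ gives the second bound in~\eqref{eq:J_holder}. For the first, take a unit tree and put $S_t:=\frac1K\sum_{s\le t}\sigma_sd_s$. Let $U$ be the $1$-Lipschitz function obtained from Lemma~\ref{lem:smooth} for the norm and $D=1$. Then
\[
U(S_t)-U(S_{t-1})\le\tau_K/K+\sigma_tc_t,
\]
where $c_t:=\frac12(U(S_{t-1}+d_t/K)-U(S_{t-1}-d_t/K))$ depends only on earlier signs and $|c_t|\le1/K$. Thus $\norm{S_K}\le2\tau_K+\sum_t\sigma_tc_t$. By~\eqref{eq:tau_facts},
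\[
(\bbE\norm{S_K}^2)^{1/2}\le2\tau_K+K^{-1/2}\le4\tau_K.
\]
Since $\bbE S_K=0$, \eqref{eq:holder} gives $\bbE f(x+DS_K)-f(x)\le\frac M{1+\nu}(4D\tau_K)^{1+\nu}\le8M(D\tau_K)^{1+\nu}$.

In a Euclidean space, $\bbE\norm{\sum_th_t\sigma_td_t}^2\le\sum_th_t^2$ for every unit tree. Averaged with the weights of $\bar F$, the sum of the squared steps in~\eqref{eq:F} equals
\[
D^2\,\frac{72+16\sum_{j=1}^{K-1}(1+1/j)}{K(K+1)}\le\frac{36D^2}{K}.
\]
Now~\eqref{eq:euclid} follows from~\eqref{eq:oracle} at $y^*$, \eqref{eq:tree}, and the concavity of $t\mapsto t^{(1+\nu)/2}$.
\end{proof}

\section{The Optimal Rate in a General Norm}\label{sec:main}

For $\nu\in(0,1)$, let $\Gamma(\calE):=\sup_{E\in\calE}\Gamma(E)$.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for every family $\calE$, $\nu\in[0,1]$ and $K\ge1$,
\begin{equation}
\calR_K(\calE)\le C\min\big\{\tau_K(\calE)^{1+\nu},\ K^{-\nu}\big\}. \label{eq:main}
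\end{equation}
If $\calE$ is stable, then the following also hold.
\begin{enumerate}[label=(\roman*)]
\item If $\nu=0$, then $\calR_K(\calE)\ge c\,\tau_K(\calE)$. If $\nu=1$, then $\calR_K(\calE)\ge c/K$.
\item If $\nu\in(0,1)$ and $\Gamma(\calE)<\infty$, then $\calR_K(\calE)\ge c\,\Gamma(\calE)^{-\nu}\,\tau_K(\calE)^{1+\nu}$.
\item If $\nu\in(0,1)$ and $\Gamma(\calE)=\infty$, then $\sum_K\calR_K(\calE)^{1/\nu}=\infty$. In particular, $\calR_K(\calE)\ge(K\ln^2K)^{-\nu}$ for infinitely many $K$.
\item For every $\nu$, $\calR_K(\calE)\ge c\,\tau_K(\calE)^{1+\nu}K^{-\nu}$.
\end{enumerate}
Consequently, with $\beta:=\sup\{b\ge0:\tau_K(\calE)=O(K^{-b})\}$, every stable family satisfies
\begin{equation}
\sup\{a\ge0:\calR_K(\calE)=O(K^{-a})\}=\max\{\nu,\ (1+\nu)\beta\}. \label{eq:exponent}
\end{equation}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper} and~\eqref{eq:J_holder} prove~\eqref{eq:main}. Let $\calE$ be stable with exponent $r$.

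Suppose first that $r\ge1+\nu$. If $f$ is $(1,\nu)$-H\"older smooth on $E$, then so is $f_N$ on $\ell_r^N(E)$, by Jensen's inequality. The norm of $\ell_r^N(E)$ is also at most that of $\ell_\infty^N(E)$. Corollary~\ref{cor:each_f} therefore gives
\[
\calR_K(\calE)\ge\zeta_K(E)/65,\qquad\forall\,E\in\calE.
\]
Statements (i), (ii) and (iv) follow from Proposition~\ref{prop:hard}. For (iii), fix $j_0\ge0$. By Proposition~\ref{prop:hard}(a) and $\tau_K\le1$, every $E\in\calE$ satisfies
\[
\sum_{j\ge j_0}2^j\big(2080\,\calR_{2^j}(\calE)\big)^{1/\nu}\ge\frac1{\Gamma(E)}\sum_{j\ge j_0}2^j\tau_{2^j}(E)^{1+1/\nu}\ge1-\frac{2^{j_0}}{\Gamma(E)}.
\]
If $\Gamma(\calE)=\infty$, every tail of the series on the left is at least one, so the series diverges. Since $\calR_K(\calE)$ is nonincreasing, Cauchy's condensation test proves (iii).

Suppose next that $r<1+\nu$, so that $\nu>0$. Here the simplex argument of~\cite{Lan,Zhao_a} suffices. Fix $E\in\calE$ and give $E^N$ the norm $(\sum_i\norm{z_i}^r)^{1/r}$; this space is isometric to $\ell_r^N(E)$. With $e,e^*$ as in Proposition~\ref{prop:hard}(c), let $e^{(i)}$ have $e$ in block $i$ and zeros elsewhere. The function $\frac14\sum_i|\ip{e^*}{z_i}|^{1+\nu}$ is $(1,\nu)$-H\"older smooth because $r<1+\nu$.

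Minimize it over $\conv\{e^{(i)}/2:i\le N\}$, starting at a vertex, with an LMO that returns vertices. The output has at most $K+1$ nonzero weights, so its error is at least $\frac1{16}((K+1)^{-\nu}-N^{-\nu})$. Letting $N\to\infty$ proves (i), (iii) and (iv). Finally, the tree $d_t=e^{(t)}$ shows that every term of~\eqref{eq:Gamma} with $2^j\le N$ is at least one in this space. So $\Gamma(\calE)=\infty$, and (ii) does not arise.

Inequality~\eqref{eq:main} gives ``$\ge$'' in~\eqref{eq:exponent}. One of (i)--(iii) always applies and gives ``$\le$''.
\end{proof}

\begin{remark}
Euclidean spaces have $\tau_K\le K^{-1/2}$, so $\Gamma(\calE)<\infty$ for $\nu\in(0,1)$ and we recover~\eqref{eq:zhao}. Two parts of~\eqref{eq:zhao} are also strengthened. By Theorem~\ref{thm:lower} and Proposition~\ref{prop:hard}(c) with $E=\R$, the lower bound holds for $K$ parallel \emph{rounds}. By~\eqref{eq:euclid}, the upper bound needs smoothness only at a solution.

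For the finite-dimensional subspaces of a Banach space $X$, Pisier's theorem~\cite{Pisier} identifies $\beta$ as $1-1/q$. Here $q\in[1,2]$ is the supremum of the power types of the moduli of smoothness of equivalent norms on $X$. So if this family is stable, the FW exponent can be improved exactly when $q>1+\nu$. We do not know whether the logarithmic gap in (iii) can always be removed.
\end{remark}

The next corollary shows that counting atoms cannot prove Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:james}
There are a stable family $\calE$ and a constant $C$ such that the following hold for all $\nu\in[0,1]$.
\begin{enumerate}[label=(\alph*)]
\item Let $E\in\calE$, let $f$ be $(1,\nu)$-H\"older smooth on $E$, and let $Z\subset E$ have diameter at most one. For each $x\in\conv Z$, some average $x'$ of $K$ points of $Z$ satisfies $f(x')\le f(x)+CK^{-(1+\nu)/2}$.
\item $\calR_K(\calE)=\Theta(K^{-\nu})$.
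\end{enumerate}
\end{corollary}

\begin{proof}
James~\cite{James78} constructed a nonreflexive Banach space $X$ of type~2. This means that, for some $\kappa$, all fixed vectors $x_t\in X$ satisfy $\bbE\norm{\sum_t\sigma_tx_t}^2\le\kappa^2\sum_t\norm{x_t}^2$. Let $\calE$ consist of the nonzero finite-dimensional subspaces of $\ell_2(X)$. This family is stable, and its members satisfy the same inequality.

For (a), let $x'$ be the average of $K$ independent points of $Z$, each with mean $x$. Symmetrization gives $\bbE\norm{x'-x}^2\le4\kappa^2/K$. Take expectations in~\eqref{eq:holder}.

For (b), we use James's characterization of nonreflexivity~\cite{James64}. It gives sequences $(x_i)$ and $(x_j^*)$ in the unit balls of $X$ and $X^*$ such that $\ip{x_j^*}{x_i}$ equals $1/2$ if $j\le i$ and $0$ if $j>i$. Build a tree by bisecting $\{1,\ldots,2^K\}$. At step $t$, let $i$ be the last index in the left half of the current interval, and put $d_t:=x_i$. Keep the left half if $\sigma_t=1$, and the right half otherwise. The surviving index $j$ satisfies
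\[
\Big\langle x_j^*,\sum_t\sigma_td_t\Big\rangle=\tfrac12\,\#\{t:\sigma_t=1\}.
\]
Thus $\tau_K(\calE)\ge1/4$ for all $K$, and (b) follows from~\eqref{eq:main} and Theorem~\ref{thm:main}(iv).
\end{proof}

\begin{remark}[First-order complexity]
The construction also answers a question of Sridharan~\cite{Sridharan}, as recalled in~\cite{Bullins}: the fat-shattering dimension does not determine the FO complexity of Lipschitz convex minimization.

In Theorem~\ref{thm:lower}, take $f=\norm{\cdot}$, $D=1$, the base point $0$ and $\varepsilon<\tau_K(E)/8$. Consider minimizing the convex $1$-Lipschitz function $H(\lambda):=-\min_{t\le K}\mu_t(\lambda)$ over the dual unit ball of $\ell_2^N(E)$. The rule of Step~2, restricted to $t\le K$, supplies an FO for $H$. Treat the output $\hat\lambda$ of a method with $K-1$ calls as its $K$-th query. With high probability, Step~3 gives $\mu_K(\hat\lambda)\le\mu_{K+1}(\hat\lambda)=0$, so $H(\hat\lambda)\ge0$. In Step~4, $\ell_N$ is a linear functional of norm at most one with $H(\ell_N)<-\varepsilon$.

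For the family of Corollary~\ref{cor:james}, the minimax error therefore does not tend to zero. Yet if $k$ vectors of the unit ball are shattered at scale $\alpha$ by the dual unit ball, averaging over signs gives $k\alpha/2\le\kappa\sqrt k$. So the fat-shattering dimension is at most $4\kappa^2/\alpha^2$ throughout the family.
\end{remark}

\section{First-Order and Parameter-Free Variants}\label{sec:variants}

\subsection{A First-Order Primal-Dual Method}

Algorithm~\ref{algo:FW} uses global information on $f$. The term $K^{-\nu}$ in~\eqref{eq:main} is attained by the ordinary FW method. We now attain the other term using only subgradients. We use the splitting $x=Ay$ of~\cite{Asgari,Zhao_a}, and replace their Euclidean updates by predictors that depend only on the norm.

The \emph{predictor on $E$ with horizon $K$} uses $U:=\frac1K\sum_{j<K}T_{1/K}^j\norm{\cdot}$. Having received $v_1,\ldots,v_{k-1}\in E$, it returns some $u_k\in\partial U(\frac1K\sum_{j<k}v_j)$. Then $\norm{u_k}_*\le1$. By~\eqref{eq:bregman} and~\eqref{eq:U}, the $k$-th increment of $U$ is at most $(\ip{u_k}{v_k}+2\ceil{\norm{v_k}}^2\tau_K(E))/K$. Summing, and using $U\ge\norm{\cdot}$ and $U(0)\le\tau_K(E)$, we get
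\begin{equation}
\norm{\avg v_k}\le\avg\ip{u_k}{v_k}+\tau_K(E)\big(5+4\avg\norm{v_k}^2\big), \label{eq:regret}
\end{equation}
where $\avg$ denotes the average over all indices.

\begin{algorithm}[ht]
\caption{One Stage of the First-Order Method}\label{algo:PD}
\begin{algorithmic}
\State {\bf Input}: $y_c\in\dom g$, stage length $K$, parameters $M$, $\nu$, $D$
\State Set $\delta:=2^{12}D\tau_K(E)$, $G:=6M\delta^\nu$ and $x_c:=Ay_c$, and compute $\lambda_c\in\partial f(x_c)$
\State Let $L$ be the least positive integer with $\tau_{KL}(E^*)\le\tau_K(E)$
\State Start predictor I on $E$ with horizon $K$, and predictor II on $E^*$ with horizon $KL$
\For{$k=1,\ldots,K$}
\State Get $u_k$ from I, set $\lambda_k:=\lambda_c+Gu_k$, and compute $y_k\in\argmin_y\ \ip{\lambda_k}{Ay}+g(y)$
\For{$l=1,\ldots,L$}
\State Get $u'_{kl}$ from II, set $x_{kl}:=x_c-Du'_{kl}$, and compute $s_{kl}\in\partial f(x_{kl})$
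\State Send $v'_{kl}:=(s_{kl}-\lambda_k)/G$ to II
\EndFor
\State Send $v_k:=(Ay_k-\frac1L\sum_lx_{kl})/(2D)$ to I
\EndFor
\State {\bf Output}: $\bar y:=\frac1K\sum_ky_k$
\end{algorithmic}
\end{algorithm}

A stage (Algorithm~\ref{algo:PD}) makes $K$ LMO calls and $KL+1$ FO calls. In a Euclidean space $L=1$, so the two counts have the same order, as in~\cite{Zhao_a}.

\begin{theorem}\label{thm:first_order}
Let $f$ be $(M,\nu)$-H\"older smooth. Take one ordinary FW step with step size one. Then run Algorithm~\ref{algo:PD} with $K=1,2,\ldots,2^{j-1}$, starting each stage at the previous output. This makes $2^j$ LMO calls, and the final error is at most $M(2^{12}D\tau_{2^j}(E))^{1+\nu}$.
\end{theorem}

\begin{proof}
By~\eqref{eq:holder}, the first step leaves an error of at most $MD^{1+\nu}$. Since $\tau_{2K}\ge\tau_K/2$, it suffices to show that a stage reduces an error of at most $\Delta:=M\delta^{1+\nu}$ to at most $\Delta/4$.

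By (A1), the conjugate of $g$ is finite everywhere, so $p$ is coercive and has a minimizer $y^*$. Put $x^*:=Ay^*$. Choose $\lambda^*\in\partial f(x^*)$ with $-A^*\lambda^*\in\partial g(y^*)$, and define
\[
D_f(x):=f(x)-f(x^*)-\ip{\lambda^*}{x-x^*},\qquad D_g(y):=g(y)-g(y^*)+\ip{\lambda^*}{Ay-x^*}.
\]
Both functions are nonnegative, and $p(y)-p^*=D_f(Ay)+D_g(y)$. For $s\in\partial f(x)$ and $h>0$, \eqref{eq:holder} and $D_f\ge0$ give $h\norm{s-\lambda^*}_*\le D_f(x)+Mh^{1+\nu}$. Taking $h=\delta(1+D_f(x)/\Delta)^{1/2}$ yields
\[
\norm{s-\lambda^*}_*^2\le(G^2/9)\big(1+D_f(x)/\Delta\big).
\]
Hence $\norm{\lambda_c-\lambda^*}_*\le G/2$, $\norm{\lambda_k-\lambda^*}_*\le3G/2$ and $\norm{v'_{kl}}_*^2\le5+D_f(x_{kl})/(4\Delta)$.

Put $\bar x:=\avg x_{kl}$, $w:=A\bar y-\bar x$, $\bar D_f:=\avg D_f(x_{kl})$ and $\tau:=\tau_K(E)$. We have $\norm{v_k}\le1$ and $\norm{x_c-x^*}\le D$. So~\eqref{eq:regret}, applied to the two predictors, gives
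\begin{align*}
G\norm{w}&\le\avg\ip{\lambda_k}{Ay_k-x_{kl}}-\ip{\lambda_c}{w}+18GD\tau,\\
\avg\ip{s_{kl}-\lambda_k}{x_{kl}-x^*}&\le GD\tau\,(25+\bar D_f/\Delta).
\end{align*}
Convexity and the optimality of $y_k$ give
\[
\avg f(x_{kl})+g(\bar y)-p^*\le\avg\ip{s_{kl}-\lambda_k}{x_{kl}-x^*}-\avg\ip{\lambda_k}{Ay_k-x_{kl}}.
\]
The left side equals $\bar D_f+D_g(\bar y)-\ip{\lambda^*}{w}$. Adding the three inequalities, we obtain
\[
W:=\bar D_f+D_g(\bar y)+\tfrac G2\norm{w}\le GD\tau\,(43+\bar D_f/\Delta)\le6\cdot2^{-12}(43\Delta+W).
\]
Thus $W\le\Delta/8$, and in particular $\norm{w}\le\delta$. Finally, \eqref{eq:holder} and $D_f(\bar x-w)\ge0$ give $D_f(\bar x+w)\le2D_f(\bar x)+2M\norm{w}^{1+\nu}$. Therefore
\[
p(\bar y)-p^*\le2\bar D_f+G\norm{w}+D_g(\bar y)\le2W\le\Delta/4.\qedhere
\]
\end{proof}

\subsection{A Parameter-Free Method}

The only problem parameter in Algorithm~\ref{algo:FW} is $D$, and it can be estimated during the run. Write $F_k^\rho$ for the functions in~\eqref{eq:F} with $D$ replaced by $\rho$. They are nondecreasing in $\rho$, and $F_k^0=f$. Start with $\rho_0:=0$. At iteration $k$, choose $\lambda_k\in\partial F_{k+1}^{\rho_k}(x_k)$, take the same step as before, and set
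\[
\rho_{k+1}:=\begin{cases}\rho_k&\text{if }\norm{v_k}\le\rho_k,\\2\norm{v_k}&\text{otherwise,}\end{cases}\qquad\text{where }\ v_k:=Ay_{k+1}-x_k.
\]

\begin{theorem}\label{thm:free}
For every convex $f$, this variant satisfies $p(\bar y_K)-p^*\le1455\,J_K(f,D)$. In particular, it attains~\eqref{eq:main} for all $\nu\in[0,1]$ without knowing $M$, $\nu$ or $D$.
\end{theorem}

\begin{proof}
We follow the proof of Theorem~\ref{thm:upper}, with $V_k:=F_k^{\rho_k}(x_k)+g(\bar y_k)$. If $\rho_{k+1}=\rho_k$, then~\eqref{eq:recursion} holds with $F_{k+1}^{\rho_k}$ in place of $F_{k+1}$. This includes $k=0$, where $v_0=0$ and so $b_0=0$.

Suppose instead that $\rho:=\rho_{k+1}>\rho_k$. Apply~\eqref{eq:step} to $F_{k+1}^{\rho_k}$. Then~\eqref{eq:recursion} holds with two additional terms, namely $b_k$ and $(F_{k+1}^{\rho}-F_{k+1}^{\rho_k})(x_{k+1})$. By~\eqref{eq:scale}, \eqref{eq:bregman} and $f\le F_{k+1}^{\rho_k}\le F_{k+1}^\rho$, each of them is at most $\sup\,(T_{\gamma_k\rho}F_{k+1}^{\rho}-f)$. By~\eqref{eq:compare}, this supremum is at most
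\[
J_K(f,\rho)\Big(1+\frac{9K}{(k+1)^2}+25K\sum_{j>k}\frac1{j^2}\Big)\le\frac{60K}{k+1}\,J_K(f,\rho).
\]
When the recursion is summed, these terms receive the weight $\frac{(k+1)(k+2)}{K(K+1)}\le\frac{k+1}K$. So each increase adds at most $120\,J_K(f,\rho_{k+1})$ to the final bound.

The estimates never exceed $2D$, and each increase at least doubles them. By~\eqref{eq:J_scale}, the additional terms total at most $240\,J_K(f,2D)$. By~\eqref{eq:Fbar}, the other terms total at most $p(y)+51\,J_K(f,2D)$. The theorem follows from $J_K(f,2D)\le5J_K(f,D)$.
\end{proof}

\end{document}
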